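\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\allowdisplaybreaks

\title{Personalized Price Competition in Linear Fisher Markets:\\ Cournot Outcomes with Many Buyers and Small Lots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li and Tang showed that personalized price competition in a linear Fisher market may have no pure equilibrium, and asked where such markets end up. We answer this question for a fixed number of sellers, when buyers are small and numerous relative to the goods, each buyer values goods of at least two sellers, and each good comes in many identical lots. The answer is the Cournot outcome, although sellers only post prices and move only once.

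With $K$ sellers, $m$ goods and $n$ buyers of equal budgets, there is a pure profile that gives every seller its Cournot revenue and admits no profitable deviation, both up to an $O_K((m\log n/n)^{1/K})$ fraction of the total budget. This holds however stable allocations are selected. With two sellers, each can guarantee its Cournot revenue up to the same error, so revenues are determined in all coarse correlated equilibria. Suppose further that the total budget is uniformly distributed on a fixed interval, however short, and that the Cournot shares in each buyer's spending are bounded away from one. Then all pure approximate equilibria of the duopoly that ration by price, with fixed tie-breaking, give almost all buyers almost their Cournot utilities. The main idea is that a fixed table of noisy personalized prices acts as an auction.
\end{abstract}

\section{Introduction}

Sellers usually choose prices, but price competition with limited supply often has no pure equilibrium, as Edgeworth observed. Cournot's model of quantity competition gives sharper predictions, but it needs an auctioneer to clear the market. The best known link between the two is due to Kreps and Scheinkman \cite{KS}: if duopolists first commit to capacities and then choose prices, the Cournot outcome results. This requires two stages, and it is sensitive to the rationing rule \cite{DD}.

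Li and Tang \cite{LT} introduced price competition to linear Fisher markets, with online advertising as the leading application. In their model sellers post personalized prices and priorities, and trade follows a \emph{stable allocation}. Without personalization, the competitive equilibrium survives as a maximin equilibrium. With personalization, they exhibit a market with two sellers and two buyers that has no pure equilibrium under any selection of stable allocations. They conclude that personalized markets are hard to predict, and leave open which states these markets reach.

We show that, with many buyers and finely divided goods, the same one-shot game has pure approximate equilibria with the Cournot outcome. For two sellers we also prove uniqueness results. Personalization itself supplies both the quantity commitment and the auctioneer.

\subsection{Markets with Few Sellers and Many Buyers}

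An advertising market has a few platforms and many advertisers, and each kind of impression is available in many copies. Accordingly, we fix the number of sellers, let every budget be small, and divide each good into identical \emph{lots} that can be priced separately. This is an instance of the model of \cite{LT}. Buyers may all have different valuations. Sellers are not small and keep their market power.

Earlier results obtain an equilibrium by other means. Burguet and S\'akovics \cite{BS} study personalized prices for a homogeneous good produced under decreasing returns, and find marginal cost pricing. If firms may submit supply functions to an auctioneer, the Cournot outcome is one of many equilibria, and demand uncertainty narrows the set \cite{Gr,KM}. We borrow this use of uncertainty from Klemperer and Meyer \cite{KM}. Lucier and Saxena \cite{LS} let two sellers offer general mechanisms to one buyer. For budget-constrained buyers, recent work responds to non-existence with a factor-$2$ guarantee against linear deviations in data markets \cite{CGSS}, or with a solution concept in which sellers anticipate responses \cite{CGHS}.

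The Cournot game that appears here is not new. It is a proportional contest in the tradition of \cite{Fr,SS}. In a second paper, Li and Tang \cite{LT2} arrive at it by assuming that buyers commit to splitting their budgets in proportion to the utility received. They study its pure equilibrium and bound its Nash social welfare. Our contribution is to derive its outcome from posted prices, with buyers who simply take the best available offers.

\subsection{Our Results}

Normalize the total budget to $1$. With $K$ sellers, $m$ goods, $n$ buyers and largest budget $b$, put
\[
\eps_0=\bigl(mb\ln(2/b)\bigr)^{1/K}.
\]
Throughout, every buyer values goods of at least two sellers, and every good has at least $M_0=\operatorname{poly}(n,m)$ lots. All errors in revenue are additive.

\textbf{Any fixed number of sellers.}
There is a pure $O_K(\eps_0)$-equilibrium in which all revenues are within $O_K(\eps_0)$ of the Cournot revenues (Theorem~\ref{thm:exist}). It rations by price, resists deviations to arbitrary prices and priorities, and works for every selection of stable allocations. If the Cournot shares in each buyer's spending are bounded away from one, the buyers' utilities are also close to their Cournot utilities on average.

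\textbf{Revenue in a duopoly.}
Each of two sellers has a pure strategy that guarantees its Cournot revenue up to $O(\eps_0)$, even if the rival sees it first. Hence revenues are approximately the Cournot revenues in all pure, mixed and coarse correlated equilibria (Theorem~\ref{thm:value}).

\textbf{Utilities in a duopoly.}
Suppose that the shares are bounded away from one, and that all budgets are multiplied by a common factor, uniform on $[1,1+\sigma]$ for a fixed $\sigma\in(0,1]$. Then every pure approximate equilibrium that rations by price with fixed tie-breaking has approximately the Cournot utilities (Theorem~\ref{thm:unique}). When the buyers in the non-existence example of \cite{LT} are replicated, this limit gives each of them $3/4$ of its competitive utility.

\textbf{Efficiency.}
Examples in \cite{LT} suggest that balanced sellers compete efficiently. We bound the Nash social welfare loss of the Cournot outcome by a measure of imbalance, with a leading constant that is tight for two sellers (Proposition~\ref{prop:nsw}).

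\subsection{Techniques and Structures}

A seller assigns each lot to a \emph{pool} of buyers and quotes each member roughly its Cournot price times an independent random factor. The draw is then fixed and public. Stability gives the lot to the highest accepted price, and in a large pool some quote lies just below its recipient's willingness to pay. So the lots of a pool sell as if in an auction, whatever the rivals do. The idea is related to the salary adjustment process of Kelso and Crawford \cite{KC} and to the random bids of Gode and Sunder \cite{GS}, but here no price is ever revised.

A deviator can steer a rival's lots among the members of a pool. We choose pools so that this is almost worthless at the deviator's Cournot shadow prices. A Lagrangian inequality then bounds the revenue of every deviation. Its slack terms also describe all near-best responses, and uniqueness follows by testing an equilibrium strategy against pools tailored to the equilibrium.

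\section{Preliminaries}\label{sec:prelim}

There is a set $I$ of $n$ buyers and a set $J$ of $m$ divisible goods of unit supply. Seller $k\in\{1,\dots,K\}$ owns the goods in $J_k$, and these sets partition $J$. Buyer $i$ has a budget $B_i>0$ and a value $v_{ij}\ge0$ per unit of good $j$. We write $B(U)=\sum_{i\in U}B_i$ and $b=\max_iB_i$, and normalize $B(I)=1$. Every good has positive value to some buyer, and \emph{every buyer has positive value for goods of at least two sellers}.

\begin{definition}
In the \textbf{pricing game}, each good consists of $M$ lots of size $1/M$. For each of its lots $\ell$, a seller chooses a unit price $p_{i\ell}\ge0$ for every buyer and a \textbf{priority}, which is a total preorder on buyers. A priority is \textbf{natural} if a strictly higher price gives strictly higher priority, and \textbf{strict} if it has no ties. After the sellers move, a \textbf{market size} $z\in[1,2]$ is drawn independently from a known distribution, and budgets become $zB_i$.
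\end{definition}

The model of \cite{LT} has $z\equiv1$. Only Theorem~\ref{thm:unique} needs $z$ to be random.

Write $v_{i\ell}=v_{ij}$ if $\ell$ is a lot of good $j$. An allocation $x\ge0$ satisfies $\sum_ix_{i\ell}\le1/M$ and respects budgets. Buyer $i$ \textbf{holds} $\ell$ if $x_{i\ell}>0$, which is allowed only if $v_{i\ell}>0$. Its \textbf{threshold} $\tau_i$ is the largest value of $p_{i\ell}/v_{i\ell}$ over the lots it holds if its budget is depleted, and $\infty$ otherwise. In particular,
\begin{equation}\label{eq:hold}
i\text{ holds }\ell\quad\Longrightarrow\quad p_{i\ell}\le\tau_iv_{i\ell}.
\end{equation}

\begin{definition}
Buyer $i$ \textbf{wants} lot $\ell$ if $v_{i\ell}>0$ and $p_{i\ell}<\tau_iv_{i\ell}$. An allocation is \textbf{stable} if, whenever $i$ wants $\ell$, the lot is sold out and all its holders have priority at least that of $i$.
\end{definition}

This restates the definition in \cite{LT}. A stable allocation exists for all prices and priorities \cite[Theorem 1]{LT}. We write $u_i=\sum_\ell v_{i\ell}x_{i\ell}$ for utilities, $r_k(U)$ for the total payment of the buyers in $U$ to seller $k$, and $R_k=r_k(I)$.

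A \textbf{selection rule} is any measurable choice of a stable allocation for each profile and size. A pure profile is an \textbf{$\eps$-equilibrium} if no seller can raise its expected revenue by more than $\eps$. A distribution over profiles is a \textbf{coarse correlated $\eps$-equilibrium} if no seller gains more than $\eps$ by switching to a fixed strategy.

\begin{definition}
In the \textbf{Cournot game}, each seller divides each of its goods among the buyers who value it. Let $\bar x_{ij}$ be these quantities, $w_{ik}=\sum_{j\in J_k}v_{ij}\bar x_{ij}$ and $\bar u_i=\sum_kw_{ik}$. Buyer $i$ pays the clearing price $\beta_i=B_i/\bar u_i$ per unit of utility. Seller $k$ thus receives the \textbf{share} $s_{ik}=w_{ik}/\bar u_i$ of the budget $B_i$ (zero if $\bar u_i=0$), and earns $\bar R_k=\sum_iB_is_{ik}$. A \textbf{Cournot equilibrium} is a pure Nash equilibrium with all $\bar u_i>0$.
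\end{definition}

Let $P_{ij}=\beta_iv_{ij}$ be the Cournot unit price and $f_{ij}=P_{ij}\bar x_{ij}\le b$ the Cournot payment. The next lemma is essentially known \cite{LT2}. A short proof is in Appendix~\ref{app:basic}.

\begin{lemma}\label{lem:cournot}
A Cournot equilibrium exists. At any Cournot equilibrium there are $q_j\in[0,1]$ such that, for all $i,k$ and $j\in J_k$,
\begin{equation}\label{eq:kkt}
(1-s_{ik})P_{ij}\le q_j,\qquad\text{with equality if }\bar x_{ij}>0.
\end{equation}
Conversely, a profile with all $\bar u_i>0$ that satisfies \eqref{eq:kkt} is a Cournot equilibrium.
\end{lemma}

Fix any Cournot equilibrium from now on. Multiplying \eqref{eq:kkt} by $\bar x_{ij}$ and summing gives
\begin{equation}\label{eq:Q}
Q_k:=\sum_{j\in J_k}q_j=\sum_iB_is_{ik}(1-s_{ik}).
\end{equation}
For an allocation $x$ of the pricing game, define
\[
\theta_i=\frac{\tau_i}{\beta_i},\qquad t_i=\frac{\theta_i}{z},\qquad
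\dist(x)=\sum_iB_i\min\Bigl\{1,\Bigl|\frac{u_i}{\bar u_i}-1\Bigr|\Bigr\}.
\]
Note that $\tau_iv_{ij}=\theta_iP_{ij}$.

Our statements about utilities depend on $\kappa=\min_{i,k}(1-s_{ik})$, while those about revenue do not. If all values are positive, then $\kappa>0$. Indeed, $s_{ik}=1$ would force $q_j=0$ for some $j\in J_k$. Then $s_{i'k}=1$ for every $i'$, although the other sellers allocate their goods too. Splitting each buyer into equal copies preserves the Cournot prices and shares, and hence $\kappa$.

\section{Posted Prices as Auctions}\label{sec:ladder}

Let $1/\eta\ge10$ be an integer. A pair $(i,j)$ with $\bar x_{ij}>0$ is \textbf{cheap} if $P_{ij}<\eta/m$, \textbf{expensive} if $P_{ij}>1/\eta$, and \textbf{regular} otherwise. The payments $f_{ij}$ of the cheap pairs sum to at most $\eta$.

For each good $j$, partition the buyers $i$ for which $(i,j)$ is regular into \textbf{classes}, according to
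\[
\lfloor\log_{1+\eta}P_{ij}\rfloor\quad\text{and}\quad\bigl(\lfloor s_{ik}/\eta\rfloor\bigr)_{k=1}^K.
\]
Let $N$ be the total number of nonempty classes. Given $S\subseteq I$, split each class into its parts inside and outside $S$, and call the nonempty parts \textbf{pools}. Outside Appendix~\ref{app:unique} one can take $S=\emptyset$. There are at most $2N$ pools in total and at most $n$ per good. For a pool $T$ of good $j$, put
\[
P_T=\min_{i\in T}P_{ij},\qquad X_T=\sum_{i\in T}\bar x_{ij},\qquad F_T=\sum_{i\in T}f_{ij}\le(1+\eta)P_TX_T.
\]
Finally, set
\[
\delta=41\eta+12bN,\qquad L=\Bigl\lceil\frac{18}{\eta^2}\Bigl((n+1)\ln\frac7\eta+\ln(2nm)\Bigr)\Bigr\rceil,\qquad M_0=\frac{n(L+1)}{\eta}.
\]

\textbf{The prices.}
Let $M\ge M_0$. The owner of good $j$ gives each pool $T$ of $j$ its own set $\Lambda_T$ of $\lceil(1-4\eta)X_TM\rceil+L$ lots. This uses at most $(1-3\eta)M$ lots. The remaining lots form the \textbf{reserve}. The prices are
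\[
p_{i\ell}=\begin{cases}
P_T\,\xi_{i\ell}&\text{if }\ell\in\Lambda_T,\ i\in T,\\
2/\eta&\text{if }\ell\in\Lambda_T,\ i\notin T,\\
1/\eta&\text{if $\ell$ is in the reserve,}
\end{cases}
\]
where the $\xi_{i\ell}$ are independent and uniform on $[0,6]$.

For $h\in[0,6]^T$ and $\ell\in\Lambda_T$, let $Y_\ell(h)=\max\{\xi_{i\ell}:i\in T,\ \xi_{i\ell}<h_i\}$, with $\max\emptyset=0$.

\begin{lemma}\label{lem:random}
With probability at least $1/2$, the following holds for every good $j$, every pool $T$ of $j$, every $h\in[0,6]^T$ and every $c\in[0,6]$:
\[
\frac{F_T}{|\Lambda_T|}\sum_{\ell\in\Lambda_T}(Y_\ell(h)-c)^+\ \ge\ \sum_{i\in T}f_{ij}(h_i-c)^+-3\eta F_T-6b.
\]
\end{lemma}

\begin{proof}
Fix $T,h,c$ and let $\mu=\sum_{i\in T}f_{ij}(h_i-c)^+/F_T$. For $y\in[0,\mu]$, the bound $f_{ij}\le b$ gives $\sum_{i\in T}(h_i-c-y)^+\ge F_T(\mu-y)/b$. Hence
\[
\Pr[Y_\ell(h)\le c+y]=\prod_{i\in T}\Bigl(1-\frac{(h_i-c-y)^+}{6}\Bigr)\le e^{-F_T(\mu-y)/(6b)}.
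\]
Integrating over $y\in[0,\mu]$ yields $\Ex(Y_\ell(h)-c)^+\ge\mu-6b/F_T$.

By Hoeffding's inequality, the average over $\Lambda_T$ falls more than $\eta$ below its mean with probability at most $e^{-L\eta^2/18}$. Take a union bound over the at most $nm$ pools and the at most $(7/\eta)^{n+1}$ pairs $(h,c)$ whose entries are multiples of $\eta$. For general $(h,c)$, round $h$ down and $c$ up. This does not increase the left side and lowers $\mu$ by at most $2\eta$.
\end{proof}

\begin{definition}
A \textbf{ladder} (for $S$) is a pure strategy consisting of the above prices, for a fixed draw satisfying Lemma~\ref{lem:random}, together with any natural priorities.
\end{definition}

\begin{lemma}[Auction property]\label{lem:auction}
Suppose that the owner of good $j$ uses a ladder. For any strategies of the others, any $z$ and any stable allocation:
\begin{enumerate}
\item[(a)] Every buyer with $v_{ij}>0$ has $\theta_iP_{ij}\le1/\eta$ and depletes its budget. The lots of a pool of $j$ are held only by members of that pool.
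\item[(b)] For every pool $T$ of $j$ and every $c\in[0,6]$,
\[
\sum_{\ell\in\Lambda_T}\sum_{i\in T}x_{i\ell}(p_{i\ell}-cP_T)^+\ \ge\ \sum_{i\in T}f_{ij}\bigl(\min\{6,\theta_i\}-c\bigr)^+-33\eta F_T-6b.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The reserve costs at least $3>z$ in total. So one of its lots is not sold out, and nobody wants that lot. This gives the bound on thresholds. By \eqref{eq:hold}, nobody buys good $j$ at price $2/\eta$, which proves (a).

For (b), let $h_i=\min\{6,\theta_i\}$. If $Y_\ell(h)>0$ is attained by $i$, then $p_{i\ell}<\theta_iP_{ij}$, so $i$ wants $\ell$. The lot is therefore sold out at prices at least $P_TY_\ell(h)$. Thus the left side is at least $(P_T/M)\sum_{\ell\in\Lambda_T}(Y_\ell(h)-c)^+$. Now use $P_T|\Lambda_T|/M\ge(1-5\eta)F_T$, Lemma~\ref{lem:random}, and $\sum_if_{ij}(h_i-c)^+\le6F_T$.
\end{proof}

\textbf{The choice of $\eta$.}
For one good, the price index takes $O(\eta^{-1}\log(m/\eta))$ values. Given this index, the owner's share $1-q_j/P_{ij}$ varies by at most $\eta$. The indices of $K-2$ further sellers take $O(1/\eta)$ values each, and then the last index takes $O(K)$ values because shares sum to one. Hence
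\[
N=O_K\bigl(m\,\eta^{1-K}\log(m/\eta)\bigr).
\]
We assume $\eps_0\le1/10$, since our bounds are otherwise vacuous, and take $\eta=1/\lceil1/\eps_0\rceil$. Then $m\le1/b$ and $1/\eta=O(1/b)=O(n)$. It follows that
\begin{equation}\label{eq:delta}
\delta=O_K(\eps_0),\qquad M_0=\operatorname{poly}(n,m).
\end{equation}

\section{Markets with Any Number of Sellers}

We first bound what a seller can earn against ladders. Fix a seller $k$ and an allocation with finite thresholds, and put
\[
a_i=1-s_{ik},\qquad\varphi_i=(1-a_i/t_i)^+,\qquad\psi(t)=\min\{1,(t-1)^2\}.
\]
For a lot $\ell$ of a good $j\in J_k$, define the \textbf{waste} $\omega_{i\ell}=q_j-(1-\varphi_i)p_{i\ell}/z$. Let $W_k=\sum x_{i\ell}\omega_{i\ell}$, summed over all buyers and all lots of $k$. Since $1-\varphi_i=\min\{1,a_i/t_i\}$, conditions \eqref{eq:hold} and \eqref{eq:kkt} show that, whenever $i$ holds $\ell$,
\begin{equation}\label{eq:waste}
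\omega_{i\ell}\ge q_j-\frac{p_{i\ell}}z,\qquad
\omega_{i\ell}\ge q_j-\frac{a_ip_{i\ell}}{\theta_i}\ge a_i\Bigl(P_{ij}-\frac{p_{i\ell}}{\theta_i}\Bigr)\ge0.
\end{equation}

\begin{lemma}[Deviation inequality]\label{lem:main}
Suppose that all sellers other than $k$ use ladders, and $k$ uses arbitrary prices and priorities. For every $z$ and every stable allocation, all budgets are depleted and
\[
\frac{R_k}{z}+W_k+\frac13\sum_iB_i(1-s_{ik})s_{ik}^2\,\psi(t_i)\ \le\ \bar R_k+\delta.
\]
\end{lemma}

\begin{proof}
Every buyer values a good of some rival of $k$. By Lemma~\ref{lem:auction}(a), budgets are depleted and $0<t_i<\infty$. Let $e_i$ be the payment of $i$ to the rivals. Seller $k$ sells at most one unit of each good, so $W_k\le Q_k-\sum_i(1-\varphi_i)(B_i-e_i/z)$. Equivalently,
\begin{equation}\label{eq:lagr}
\frac{R_k}{z}+W_k\le Q_k+\sum_iB_i\varphi_i-\frac1z\sum_ie_i\varphi_i.
\end{equation}

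\textbf{Payments to rivals.}
Consider a pool $T$ of a rival's good $j$. Let $a_T=\min_{i\in T}a_i$ and $c=z(a_T+2\eta)\le6$. The definition of a class gives $a_iP_{ij}\le(a_T+2\eta)P_T$ for $i\in T$. If $i$ holds $\ell\in\Lambda_T$, then $p_{i\ell}\le zt_iP_{ij}$, and so
\[
p_{i\ell}\varphi_i\ge(p_{i\ell}-za_iP_{ij})^+\ge(p_{i\ell}-cP_T)^+.
\]
Put $g_i=(\min\{3,t_i\}-a_i)^+\le3$. By Lemma~\ref{lem:auction}(b) and $1\le z\le2$, the lots of $T$ contribute at least $\sum_{i\in T}f_{ij}g_i-35\eta F_T-6b$ to $\frac1z\sum_ie_i\varphi_i$.

Let $I_0$ be the set of buyers that belong to no expensive pair. We have $\sum_{j\notin J_k}f_{ij}=a_iB_i$, and the cheap pairs carry a total payment of at most $\eta$. Summing over the rivals' pools gives
\begin{equation}\label{eq:rivals}
\frac1z\sum_ie_i\varphi_i\ge\sum_{i\in I_0}B_ia_ig_i-38\eta-12bN.
\end{equation}

\textbf{Buyers in $I_0$.}
Drop subscripts and write $s=1-a$. If $t\le a$, then $\varphi-ag=0$. If $a<t\le3$, then
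\[
\varphi-ag=1-\frac at-a(t-a)=s^2-\frac{a(t-1)^2}{t}.
\]
If $t>3$, then $\varphi-ag\le1-a(3-a)=s^2-a$. In all three cases,
\begin{equation}\label{eq:point}
\varphi-ag\le s^2-\tfrac13as^2\psi(t).
\end{equation}

\textbf{Other buyers.}
Let $(i,j)$ be expensive, with $j\in J_{k'}$. Then $1-s_{ik'}=q_j/P_{ij}<\eta$. If $k'=k$, then $a<\eta$ and $\varphi\le1\le s^2+2\eta$. If $k'\ne k$, Lemma~\ref{lem:auction}(a) gives $t<1$, so $\varphi\le s<\eta$. In both cases,
\begin{equation}\label{eq:captive}
\varphi\le s^2-\tfrac13as^2\psi(t)+3\eta.
\end{equation}

Substitute \eqref{eq:rivals}--\eqref{eq:captive} into \eqref{eq:lagr}. By \eqref{eq:Q}, $Q_k+\sum_iB_is_{ik}^2=\bar R_k$, which completes the proof.
\end{proof}

\begin{theorem}[Cournot outcomes from posted prices]\label{thm:exist}
Let $M\ge M_0$ and let every seller use a ladder. For every $z\in[1,2]$ and every stable allocation $x$:
\begin{enumerate}
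\item[(a)] $|R_k/z-\bar R_k|\le K\delta$ for all $k$;
\item[(b)] no seller gains more than $2K\delta$ by changing its prices and priorities, whichever stable allocation follows;
\item[(c)] if $\kappa>0$, then $\dist(x)=O(K\sqrt{\delta/\kappa})$.
\end{enumerate}
In particular, the profile is a pure $O_K(\eps_0)$-equilibrium for every selection rule and every distribution of $z$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:main} gives $R_k/z\le\bar R_k+\delta$ for every $k$. Budgets are depleted, so $\sum_kR_k/z=1=\sum_k\bar R_k$, and hence $R_k/z\ge\bar R_k-(K-1)\delta$. This proves (a). The upper bound also holds after a deviation by $k$, which proves (b).

For (c), sum Lemma~\ref{lem:main} over $k$. Since $\sum_k(1-s_{ik})s_{ik}^2\ge\kappa/K$,
\[
\sum_kW_k\le K\delta,\qquad\sum_iB_i\psi(t_i)\le3K^2\delta/\kappa.
\]
The quantities $x_{i\ell}(P_{ij}-p_{i\ell}/\theta_i)$ are nonnegative, and their sum over all lots is $B_i(u_i/\bar u_i-1/t_i)$. So \eqref{eq:waste} gives $\sum_iB_i|u_i/\bar u_i-1/t_i|\le K\delta/\kappa$. Also, $\min\{1,|1/t-1|\}\le2\sqrt{\psi(t)}$. By the Cauchy--Schwarz inequality,
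\[
\dist(x)\le K\delta/\kappa+2K\sqrt{3\delta/\kappa}.
\]
As $\dist(x)\le1$, this proves (c). The last claim follows from \eqref{eq:delta}.
\end{proof}

Parts (a)--(c) hold for every admissible $\eta$. If each buyer of a fixed market is split into $r\ge10$ copies, the number of classes stays bounded, and $\eta=1/r$ gives the better rate $\delta=O(1/r)$.

\section{Duopoly Markets}\label{sec:duopoly}

With two sellers, Lemma~\ref{lem:main} needs only one ladder, so it becomes a unilateral guarantee.

\begin{theorem}[Revenue in all equilibria]\label{thm:value}
Let $K=2$ and $M\ge M_0$. A ladder earns seller $k$ at least $z(\bar R_k-\delta)$, for every strategy of the rival and every stable allocation. Consequently, for every selection rule and every distribution of $z$, every coarse correlated $\eps$-equilibrium satisfies
\[
\bigl|\Ex[R_k]-\Ex[z]\bar R_k\bigr|\le2\delta+\eps=O(\eps_0)+\eps,\qquad k=1,2.
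\]
\end{theorem}

\begin{proof}
Against a ladder of $k$, the rival earns at most $z(1-\bar R_k+\delta)$ and all the money is spent. This is the guarantee. Each seller can deviate to its ladder, so $\Ex[R_k]\ge\Ex[z]\bar R_k-2\delta-\eps$ for both $k$. The upper bounds follow from $R_1+R_2\le z$.
\end{proof}

The theorem also applies to the average revenues of sellers whose average external regret is at most $\eps$, since their empirical play is a coarse correlated $\eps$-equilibrium.

Revenues alone say little about buyers, because the same payments can buy well or badly matched goods. Slight uncertainty about the market size determines the utilities as well.

\begin{theorem}[Utilities in all pure equilibria]\label{thm:unique}
Let $K=2$, $M\ge M_0$ and $\kappa>0$, and let $z$ be uniform on $[1,1+\sigma]$ with $0<\sigma\le1$. For every selection rule, every pure $\eps$-equilibrium with strict natural priorities satisfies
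\[
\Ex[\dist(x)]\le C(\kappa,\sigma)\,(\eps_0+\eps)^{1/12},
\]
where $C(\kappa,\sigma)$ depends only on $\kappa$ and $\sigma$.
\end{theorem}

The proof is in Appendix~\ref{app:unique}. Ladders may use strict natural priorities, so by Theorem~\ref{thm:exist} such equilibria exist with $\eps=O(\eps_0)$.

\begin{example}\label{ex:LT}
Consider the family in \cite[Example 2]{LT}, with their normalization. Two buyers have budget $2$ each. They value good $j_1$ at $(2,1)$ and good $j_2$ at $(1,2)$. Seller 1 owns a fraction $t$ of $j_1$ and a fraction $s$ of $j_2$, and seller 2 owns the rest. For $s>2/3$ and $t<1/3$, the Cournot prices per unit of utility are
\[
\beta_1=\frac23\cdot\frac{(1+t)^2+(2-s)^2}{(2-s)(1+t)^2},\qquad
\beta_2=\frac23\cdot\frac{(1+t)^2+(2-s)^2}{(2-s)^2(1+t)}
\]
(see Appendix~\ref{app:rest}). Li and Tang conjecture these two numbers, with the buyer indices interchanged, for a variant of their game with price matching. We make no claim about that variant. Our theorems show that the numbers arise in the original game once buyers are replicated and goods are divided.

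The case $s=1$, $t=0$ is their market without a pure equilibrium. Here $\beta_1=\beta_2=4/3$ and $\kappa=1/3$, while the competitive price of utility is $1$. In the setting of Theorem~\ref{thm:unique}, as the number of copies grows and $\eps\to0$, buyers therefore obtain $3/4$ of their competitive utility. Without personalization, the competitive equilibrium is a maximin equilibrium \cite[Theorem 3]{LT}.
\end{example}

\section{Efficiency of the Cournot Outcome}\label{sec:eff}

Fix a competitive equilibrium of the Fisher market. Its utilities $u_i^*$ maximize the logarithmic Nash social welfare $\sum_iB_i\ln u_i$ \cite{EG}. Let $s^*_{ik}$ be the fraction of $u_i^*$ that comes from seller $k$, and let
\[
H_i=\frac{K\sum_k(s^*_{ik})^2-1}{K-1}\in[0,1]
\]
be the normalized Herfindahl index of buyer $i$'s purchases. It is zero when the sellers supply $i$ equally.

\begin{proposition}\label{prop:nsw}
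If $H_i<1$ for all $i$, then every Cournot equilibrium satisfies
\[
\sum_iB_i\ln\frac{u_i^*}{\bar u_i}\le\sum_iB_i\frac{H_i}{4(1-\sqrt{H_i})}.
\]
For $K=2$, the constant $4$ cannot be increased.
\end{proposition}

The proof is in Appendix~\ref{app:rest}. The guarantee in \cite{LT2} is stated in terms of the degree of monopolization. The bound here measures imbalance, so it can vanish with only two sellers.

\section{Conclusion and Future Works}

With many small buyers and finely divided goods, personalized posted prices can commit quantities to groups of buyers and auction them within each group. This supports the Cournot outcome as a pure approximate equilibrium of the one-shot game. In a duopoly it determines the revenues in all equilibria and, under the conditions of Theorem~\ref{thm:unique}, the utilities in all pure ones.

Several questions remain. We have not characterized all equilibria with three or more sellers, or the buyers' utilities in mixed equilibria. We do not know the optimal error rates or the least sufficient number of lots. Markets with a few large buyers, where no large pool can be formed, also remain open.

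\appendix

\section{Proof of Lemma \ref{lem:cournot}}\label{app:basic}

Each payoff is concave in the seller's own quantities. Where all $\bar u_i>0$, its derivative in $\bar x_{ij}$ is $(1-s_{ik})P_{ij}$. So \eqref{eq:kkt} is necessary and sufficient for equilibrium. It implies $q_j\le\sum_if_{ij}\le1$.

For existence, take $\lambda>0$ and use the payoffs $\sum_iB_iw_{ik}/(\bar u_i+\lambda)$. They are continuous and concave in the player's own strategy, and the strategy sets are compact and convex. So a pure equilibrium exists \cite{Ro}. At this equilibrium let
\[
c_{ik}=\frac{B_i(\bar u_i+\lambda-w_{ik})}{(\bar u_i+\lambda)^2},\qquad q_j=\max_ic_{ik}v_{ij}\quad(j\in J_k).
\]
Every recipient of $j$ attains the maximum, so $q_j\le\sum_ic_{ik}w_{ik}\le1$. Each buyer $i$ values goods $j\in J_k$ and $j'\in J_{k'}$ with $k\ne k'$. Therefore
\[
\frac{B_i}{\bar u_i+\lambda}\le c_{ik}+c_{ik'}\le\frac1{v_{ij}}+\frac1{v_{ij'}}.
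\]
Along a convergent subsequence with $\lambda\to0$, the limit has all $\bar u_i>0$ and satisfies \eqref{eq:kkt}. \qed

\section{Proof of Theorem \ref{thm:unique}}\label{app:unique}

We start with a version of the opposition of interests between the two sides of a matching market \cite{RS}. Primed quantities refer to the allocation $x'$.

\begin{lemma}\label{lem:compare}
Let $x$ and $x'$ be stable allocations in which seller $k$ uses the same strategy, with strict natural priorities. The market sizes and the rival's strategies may differ. Then
\[
r'_k(\{i:\theta_i>\theta'_i\})\le r_k(\{i:\theta_i\ge\theta'_i\}).
\]
\end{lemma}

\begin{proof}
Let $A=\{i:\theta_i>\theta'_i\}$. Consider a lot $\ell$ of $k$ held in $x'$ by a member of $A$, and let $i$ be such a holder of highest priority. In $x'$, the buyers in $A$ pay at most $p_{i\ell}/M$ for $\ell$.

By \eqref{eq:hold}, $i$ wants $\ell$ in $x$. So in $x$ the lot is sold out to buyers of priority at least that of $i$, and it earns at least $p_{i\ell}/M$. Suppose that one of these buyers, $i'$, has $\theta_{i'}<\theta'_{i'}$. Then $i'\ne i$, so $i'$ has strictly higher priority than $i$. Moreover, $i'$ wants $\ell$ in $x'$. This contradicts the stability of $x'$, in which $i$ holds $\ell$. Summing over lots proves the lemma.
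\end{proof}

Let $(\pi_1,\pi_2)$ be the equilibrium. Put
\[
\rho=(\delta+\eps)^{1/12},\qquad\gamma=\rho^3.
\]
In this appendix, $O(\cdot)$ hides constants that depend only on $\kappa$ and $\sigma$. By \eqref{eq:delta}, it suffices to show $\Ex[\dist(x)]=O(\rho)$. Since $\dist\le1$, we may assume $\rho\le\min\{\kappa,\sigma\}/12$. Then $\eta\le\kappa$. As \eqref{eq:kkt} gives $P_{ij}\le q_j/\kappa\le1/\eta$, no pair is expensive. With two sellers, all shares lie in $[\kappa,1-\kappa]$.

\begin{lemma}[Tests]\label{lem:test}
Let $k$ be a seller, $S\subseteq I$, and $Z\subseteq[1,1+\sigma]$ an interval of length at least $\gamma$. There are a size $z'\in Z$ and a stable allocation $x'$ at that size, for $\pi_k$ against a ladder for $S$, such that
\[
R'_k/z'\ge\bar R_k-4\gamma^3,\qquad W'_k\le4\gamma^3,\qquad B(\{i:|\theta'_i-z'|>\gamma\})=O(\gamma).
\]
\end{lemma}

\begin{proof}
Let the rival of $k$ deviate to a ladder for $S$, and consider the allocation selected at each size $z'$. By Lemma~\ref{lem:main},
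\[
\Delta(z'):=\bar R_k+\delta-\frac{R'_k}{z'}\ \ge\ W'_k+\frac{\kappa^3}{3}\sum_iB_i\psi(t'_i)\ \ge\ 0.
\]
By Theorem~\ref{thm:value}, the rival's equilibrium payoff is at most $\Ex[z](1-\bar R_k)+2\delta+\eps$, and the deviation adds at most $\eps$. All the money is spent after the deviation, so $\Ex[R'_k]\ge\Ex[z]\bar R_k-2\delta-2\eps$. Hence
\[
\Ex[\Delta]\le\Ex[z'\Delta]\le4\delta+2\eps\le4\gamma^4.
\]
The interval $Z$ has probability at least $\gamma$, so some $z'\in Z$ has $\Delta(z')\le4\gamma^3$. Finally, $|\theta'_i-z'|>\gamma$ implies $\psi(t'_i)\ge\gamma^2/4$.
\end{proof}

Fix $z\in[1+4\rho,\,1+\sigma-2\rho]$, and let $x$ be the equilibrium allocation at size $z$. The excluded sizes have probability $O(\rho)$, so it suffices to prove $\dist(x)=O(\rho)$. Some thresholds in $x$ may be infinite.

\subsection{Thresholds}

Fix $y\in[z-\rho,z+\rho]$ and put
\[
S=\{i:\theta_i>y\},\qquad S^c=I\setminus S,\qquad\nu(y)=\gamma+B(\{i:|\theta_i-y|\le2\gamma\}).
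\]
For a seller $k$, apply Lemma~\ref{lem:test} with this $S$ and $Z=[y,y+\gamma]$. Let $E$ be the set of buyers with $|\theta_i-y|\le2\gamma$ or $|\theta'_i-z'|>\gamma$. Then $B(E)=O(\nu(y))$, and $|\theta'_i-y|\le2\gamma$ outside $E$.

\textbf{Payments in the test.}
Let $U$ be $S$ or $S^c$. Each pool of the rival is contained in $U$ or disjoint from it. Sum Lemma~\ref{lem:auction}(b), with $c=0$, over the pools contained in $U$. There are no expensive pairs, and omitting the cheap pairs costs at most $6\eta$. So in $x'$ the buyers in $U$ pay the rival at least
\[
\sum_{i\in U}B_i(1-s_{ik})\min\{6,\theta'_i\}-\delta\ \ge\ y\sum_{i\in U}B_i(1-s_{ik})-O(\nu(y)).
\]
They have only $z'B(U)\le(y+\gamma)B(U)$ to spend. Therefore $r'_k(U)\le y\sum_{i\in U}B_is_{ik}+O(\nu(y))$. This holds for both choices of $U$, and $R'_k\ge y\bar R_k-O(\gamma)$. Hence
\begin{equation}\label{eq:testpay}
\Bigl|r'_k(U)-y\sum_{i\in U}B_is_{ik}\Bigr|=O(\nu(y))\qquad\text{for }U\in\{S,S^c\}.
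\end{equation}

\textbf{Payments in equilibrium.}
We have $\theta_i>\theta'_i$ on $S\setminus E$ and $\theta_i<\theta'_i$ on $S^c\setminus E$. Applying Lemma~\ref{lem:compare} in both directions gives
\[
r'_k(S\setminus E)\le r_k(S\cup E),\qquad r_k(S^c\setminus E)\le r'_k(S^c\cup E).
\]
The buyers in $E$ spend at most $2B(E)$ in either allocation. So \eqref{eq:testpay} implies
\[
r_k(S)\ge y\sum_{i\in S}B_is_{ik}-O(\nu(y)),\qquad r_k(S^c)\le y\sum_{i\in S^c}B_is_{ik}+O(\nu(y)).
\]
Add these inequalities over the two sellers. The buyers in $S$ spend at most $zB(S)$. Those in $S^c$ have finite thresholds, so they spend exactly $zB(S^c)$. Thus
\begin{equation}\label{eq:level}
(y-z)B(S)\le O(\nu(y)),\qquad(z-y)B(S^c)\le O(\nu(y)).
\end{equation}

The integral of $\nu(y)-\gamma$ over any interval is at most $4\gamma$. So each of the intervals $[z+\rho/2,z+\rho]$ and $[z-\rho,z-\rho/2]$ contains a point $y$ with $\nu(y)\le\gamma+8\gamma/\rho=O(\rho^2)$. Using these two points in \eqref{eq:level} yields
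\begin{equation}\label{eq:thresholds}
B(\{i:|\theta_i-z|>\rho\})=O(\rho).
\end{equation}

\subsection{Utilities}

It remains to show that buyers obtain little utility at prices well below their thresholds. For each seller $k$, apply Lemma~\ref{lem:test} with $S=\emptyset$ and $Z=[z-4\rho,z-3\rho]$. Now let $E$ consist of the buyers in \eqref{eq:thresholds} and those with $|\theta'_i-z'|>\gamma$ in either test. Then $B(E)=O(\rho)$, and in both tests
\begin{equation}\label{eq:order}
z-5\rho\le\theta'_i<\theta_i\qquad\text{for }i\notin E.
\end{equation}

Call $(i,\ell)$ a \emph{bargain} if $i\notin E$, $i$ holds $\ell$ in $x$, and $p_{i\ell}<(z-6\rho)P_{ij}$, where $j$ is the good of $\ell$. Consider a bargain on a lot of seller $k$, and let $x'$ be the test of $k$.

By \eqref{eq:order}, $i$ wants $\ell$ in $x'$. So in $x'$ the lot is sold out, and every holder $i'\ne i$ has strictly higher priority than $i$. If such an $i'$ were outside $E$, then \eqref{eq:hold} and \eqref{eq:order} would show that it wants $\ell$ in $x$. This is impossible, since $i$ holds $\ell$ in $x$. Hence in $x'$ the whole lot is held by $i$ and members of $E$.

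For $i'\in E$ holding $\ell$ in $x'$, \eqref{eq:waste} gives $q_j\le\omega'_{i'\ell}+p_{i'\ell}/z'$. If $i$ holds $\ell$ in $x'$, then \eqref{eq:waste}, \eqref{eq:kkt} and \eqref{eq:order} give
\[
\omega'_{i\ell}\ge q_j-(1-s_{ik})P_{ij}\frac{z-6\rho}{z-5\rho}\ge\frac{\rho\,q_j}{2}.
\]
Weight these inequalities by the quantities in $x'$. The sum of $q_j/M$ over the lots of $k$ that carry a bargain is then at most $2W'_k/\rho+B(E)=O(\rho)$. Since $P_{ij}\le q_j/\kappa$,
\[
\sum_iD_i=O(\rho),\qquad\text{where }D_i=\sum_{\ell:\,(i,\ell)\text{ is a bargain}}\beta_iv_{i\ell}x_{i\ell}.
\]

A buyer $i\notin E$ spends $zB_i$. All its purchases have unit price at most $(z+\rho)P_{ij}$, and those that are not bargains have unit price at least $(z-6\rho)P_{ij}$. As $\beta_iu_i=B_iu_i/\bar u_i$,
\[
\frac{zB_i}{z+\rho}\ \le\ B_i\frac{u_i}{\bar u_i}\ \le\ \frac{zB_i}{z-6\rho}+D_i.
\]
Therefore $\dist(x)\le B(E)+O(\rho)+\sum_iD_i=O(\rho)$. \qed

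\section{Missing Proofs in Sections \ref{sec:duopoly} and \ref{sec:eff}}\label{app:rest}

\subsection{Analysis of Example \ref{ex:LT}}

Put $A=2-s$, $C=1+t$, $G_1=s+2t$, $G_2=3-2s-t$ and $\lambda=C^2/(A^2+C^2)$. Seller 1 gives all its $j_1$ and an amount $\lambda G_1-2t$ of $j_2$ to buyer 1, and the rest to buyer 2. Seller 2 gives an amount $\lambda G_2$ of $j_1$ to buyer 1, and everything else to buyer 2. These amounts lie in $[0,s]$ and $[0,1-t]$, respectively, because
\[
\frac{s}{A^2}\ge\frac38\ge\frac{2t}{C^2},\qquad\frac{1-t}{C^2}\ge\frac38\ge\frac{2(1-s)}{A^2}.
\]
Then $w_{11}=\lambda G_1$, $w_{12}=2\lambda G_2$, $w_{21}=2(1-\lambda)G_1$ and $w_{22}=(1-\lambda)G_2$. So $\bar u_1=3\lambda A$ and $\bar u_2=3(1-\lambda)C$, which gives the stated values of $\beta_i=2/\bar u_i$. Since $\beta_1/A=\beta_2/C$,
\[
(1-s_{11})\beta_1=2(1-s_{21})\beta_2,\qquad2(1-s_{12})\beta_1=(1-s_{22})\beta_2.
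\]
These equalities imply \eqref{eq:kkt}, so the profile is a Cournot equilibrium.

\subsection{Proof of Proposition \ref{prop:nsw}}

Let $g_i=u_i^*/\bar u_i$, and write $s_i,s_i^*\in\mathbb R^K$ for the share vectors. Multiply \eqref{eq:kkt} by the competitive quantities and sum over all buyers and goods. By \eqref{eq:Q},
\[
\sum_iB_ig_i\bigl(1-\langle s_i,s_i^*\rangle\bigr)\le\sum_iB_i\bigl(1-\|s_i\|^2\bigr).
\]
Let $\mathbf e=(1/K,\dots,1/K)$ and $\alpha_i=\sqrt{K/(K-1)}\,\|s_i-\mathbf e\|\in[0,1]$. The same expression for $s_i^*$ equals $h_i:=\sqrt{H_i}$. Multiplying by $K/(K-1)$ and applying Cauchy--Schwarz gives
\[
\sum_iB_ig_i(1-\alpha_ih_i)\le\sum_iB_i(1-\alpha_i^2).
\]
For $y\in[0,1)$ we have $\ln g\le g(1-y)-1-\ln(1-y)$ and $-\ln(1-y)\le y/\sqrt{1-y}$. With $y=\alpha_ih_i\le h_i$, these yield
\[
\sum_iB_i\ln g_i\le\sum_iB_i\Bigl(\frac{\alpha_ih_i}{\sqrt{1-h_i}}-\alpha_i^2\Bigr)\le\sum_iB_i\frac{h_i^2}{4(1-h_i)}.
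\]

For tightness, take $h\in(0,1)$, $\alpha=h/2$ and $r=(1-\alpha)/(1+\alpha)$. There are two buyers with equal budgets and two commodities. Buyer $k$ values commodity $k$ at $1$ and the other at $r$. Seller $k$ owns a fraction $(1+h)/2$ of commodity $k$ and a fraction $(1-h)/2$ of the other. The competitive equilibrium has $u_i^*=1$ and $H_i=h^2$.

Starting from the competitive allocation, let seller $k$ divert an amount $d=(h-\alpha)/(2(1-\alpha))$ of commodity $k$ to the other buyer. Then $s_{kk}=(1+\alpha)/2$, and \eqref{eq:kkt} holds because $1-\alpha=r(1+\alpha)$. The Cournot utilities are $1-d(1-r)=1-h^2/(4-h^2)$. As $h\to0$, the loss is $(1+o(1))h^2/4$, which matches the bound. \qed

\end{document}
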